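\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{booktabs}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\nb}[1]{\|#1\|_{\mathrm b}}
\newcommand{\nn}[1]{\|#1\|_{\mathrm n}}

\begin{document}

\title{Detection of a rare subpopulation among Gaussian anomalous diffusion paths: a phase transition above the square-root threshold}
\author{Claude}
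\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We observe $\nu$ independent Gaussian particle paths of length $N$ and ask whether $k$ of them have a diffusion exponent that differs from the rest by at least $\rho$. The spectral density of the increments of each path is a power law up to a relative error of at most $L|x|^{\beta}$ at frequency $x$. The constants $\beta$ and $L$ are known, and the error may vary from particle to particle. For $\nu=N^{a}$ and $k=\nu^{1-\gamma}$, with any $a>0$ and $0<\gamma\le 1$, we determine the smallest detectable $\rho$ up to logarithmic factors. The classical transition of sparse detection at $k=\sqrt{\nu}$ is replaced by one at $k=\nu^{1-r}$, where $r=\beta/(2\beta+1)<1/2$. For $\gamma>r$, the exact order of $\rho$ is $(\log N/N)^{r}$, the same as for a single deviating particle. For $\gamma<r$ and $a<4\beta$, the exact order is $(\nu/k)^{1/2}(N\sqrt{\nu})^{-r}$. For larger $a$ there are infinitely many further regimes, governed by the even moments of the exponents. One test attains all the upper bounds without knowledge of $k$. It is valid for all exponents in $(0,2)$, arbitrary diffusivities and polynomial trends of bounded degree.
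\end{abstract}

\section{Introduction}

In this paper, we find the limits of detection for a small group of tracer particles whose diffusion exponent differs from that of the others. We work in the semiparametric Gaussian framework that Zhang, Crizer, Schoenfisch, Hill and Didier \cite{zhang2018} use to test fluid heterogeneity. The answer differs from that of classical sparse detection theory. In particular, there are subpopulations far larger than the square root of the number of particles that are no easier to detect, up to a constant, than a single particle.

Particle tracking is used to probe the microscopic structure of gels, mucus and biofilms \cite{valentine2001,dawson2003,zhang2018}. The motion of a particle is summarized by the growth of its mean squared displacement,
\begin{equation}\label{e:msd}
\langle X^2(t)\rangle\sim \mathrm{const}\cdot t^{\alpha},\qquad t\to\infty,\qquad 0<\alpha<2,
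\end{equation}
where $\langle\cdot\rangle$ denotes expectation. The diffusion exponent $\alpha$ is usually estimated, path by path, from the time-averaged mean squared displacement (TAMSD). Differences between particles are then evidence of heterogeneity. Relation \eqref{e:msd} says nothing about short time scales. An estimate based on small lags is therefore biased, while one based on large lags is noisy.

Starting from the limit theory of \cite{didier2017}, the authors of \cite{zhang2018} construct a chi-square test of homogeneity for a fixed number of paths and $\alpha<3/2$. They raise two questions, which they study mainly by simulation. How does power depend on the proportion of deviating particles? Is it better to record more paths or longer ones? In related work, Kepten, Bronshtein and Garini \cite{kepten2013} estimate the spread of exponents in an ensemble, and Lavancier, Philippe and Surgailis \cite{lavancier2010} compare the memory parameters of two series. For a single path whose spectral density has a relative correction of order $|x|^\beta$, Giraitis, Robinson and Samarov \cite{giraitis1997} showed that the optimal rate for estimating the memory parameter is $N^{-r}$, where
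\begin{equation}\label{e:r}
r=\frac{\beta}{2\beta+1}.
\end{equation}

Finding $k$ deviating units among $\nu$ is the subject of sparse detection theory \cite{ingster1997,baraud2002,donoho2004,collier2017}. Its basic finding is a transition at $k=\sqrt\nu$. Above this size, pooling the units reveals effects that are polynomially smaller than the error of an individual measurement. Below it, pooling does not. The transition stays at $\sqrt\nu$ when each unit carries a nonparametric signal \cite{ingster2003,gayraud2012}. In these problems all units have the same law under the null hypothesis. The null hypothesis of \cite{zhang2018} only requires the large-scale parameters to agree, so every particle may have its own bias. Testing with a tolerance in the null hypothesis has recently been studied by Kania, Manole, Wasserman and Balakrishnan \cite{kania2025}. There the tolerance is prescribed. Here the analyst can trade it against noise by changing the lag, and can combine all lags in one statistic.

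We take $\nu=N^a$ and $k=\nu^{1-\gamma}$, with $a>0$ and $0<\gamma\le1$, and assume that the bound on the spectral correction is known. Our results on the smallest detectable difference $\rho$ between exponents are as follows.
\begin{itemize}
\item[$(i)$] The transition occurs at $k=\nu^{1-r}$. For $\beta=1$, for example, it is at $\nu^{2/3}$. We obtain the exact order of $\rho$ for $\gamma>r$, and for $\gamma<r$ when $a<4\beta$ (Theorem \ref{t:transition}).
\item[$(ii)$] For all $a$ and $\gamma$ we determine $\rho$ up to logarithmic factors (Theorem \ref{t:diagram}). As $a$ grows, the rate is governed in turn by the second, fourth, sixth and all higher even moments of the exponents.
\item[$(iii)$] We deduce the number of paths that are needed at a given path length (Corollary \ref{c:paths}).
\end{itemize}
To our knowledge, neither the transition nor the sequence of regimes has been observed before.

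The main work is in the lower bounds. They follow the principle of matching moments by duality with polynomial approximation \cite{lepski1999,cai2011}. Matching the moments of the bias at one lag is not enough, since a test may use products of measurements made at different lags. We expand the exact likelihood of a deviating path into terms indexed by tuples of frequency bands. Each term can either be imitated by homogeneous particles or is lost in sampling noise, depending on the \emph{product} of its frequencies. Truncation according to such a product is familiar from approximation theory \cite{smolyak1963} and from the estimation of functionals \cite{robins2008}. We use it to construct the least favorable populations.

Section \ref{s:background} recalls the classical result and states the model. Section \ref{s:estimation} introduces the pathwise estimators. Section \ref{s:testing} contains the test and the main results, and Section \ref{s:conclusion} discusses what remains open. All proofs are in the Appendix: the upper bounds in Section \ref{s:upper}, and the lower bounds in Sections \ref{s:lemmas} and \ref{s:lower}.

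\section{Background}\label{s:background}

Throughout the paper, $a>0$ and $0<\gamma\le1$ are fixed, $N\to\infty$, and
\begin{equation}\label{e:calibration}
\nu=\lceil N^a\rceil,\qquad k=\lceil\nu^{1-\gamma}\rceil,\qquad p=k/\nu,\qquad \Lambda=\log N.
\end{equation}
We write $u\asymp v$ if $u/v$ stays between two positive constants. The following classical result serves as a point of comparison.

\begin{example}\label{ex:classical}
Let $Z_i\sim\mathcal N(\theta_i,1/N)$, $i=1,\dots,\nu$, be independent. We wish to test $\theta=0$ against the alternative that $|\theta_i|\ge\rho$ for at least $k$ indices. The smallest detectable $\rho$ is of order
\[
p^{-1/2}(N\sqrt\nu)^{-1/2}\quad\text{if }\gamma<1/2,\qquad\qquad (\Lambda/N)^{1/2}\quad\text{if }\gamma>1/2
\]
(see \cite{baraud2002,collier2017}). The first rate is attained by $\sum_iZ_i^2$ and the second by $\max_i|Z_i|$.
\end{example}

In our setting the observations are
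\begin{equation}\label{e:model}
X_i(n)=Y_i(n)+Q_i(n),\qquad n=0,\dots,N,\quad i=1,\dots,\nu.
\end{equation}
The trends $Q_i$ are arbitrary polynomials of degree at most $\ell$, for a fixed $\ell\ge1$. The processes $Y_i$ are independent, centered and Gaussian, with $Y_i(0)=0$. The increments $\Delta_i(n)=Y_i(n)-Y_i(n-1)$, $n\in\bbZ$, are stationary, with $\langle\Delta_i(n)\Delta_i(0)\rangle=\int_{-\pi}^{\pi}e^{\mathrm inx}f_i(x)\,dx$ and
\begin{equation}\label{e:class}
f_i(x)=\sigma_i^2|x|^{1-\alpha_i}\{1+h_i(x)\},\qquad |h_i(x)|\le L|x|^{\beta}.
\end{equation}
The constants $\beta,L>0$ are known. The exponents $\alpha_i\in(0,2)$, the scales $\sigma_i>0$ and the even measurable functions $h_i\ge-1$ are unknown. The process $Y_i$ satisfies \eqref{e:msd} with $\alpha=\alpha_i$.

\begin{example}
Sampled fractional Brownian motion has increment spectral density proportional to $\sin^2(x/2)\sum_{n\in\bbZ}|x+2\pi n|^{-1-\alpha}$. It satisfies \eqref{e:class} for $\beta\le\min\{2,1+\alpha\}$ and a suitable $L$. In \cite{didier2017,zhang2018}, the continuous-time power law is multiplied by a bounded function that equals $1+O(|x|^{\delta_0})$ near the origin. Then \eqref{e:class} holds for $\beta\le\min\{\delta_0,2,1+\alpha\}$. Independent white Gaussian localization errors of variance $s_i^2$ add a term of order $(s_i/\sigma_i)^2|x|^{1+\alpha_i}$ to $h_i$. Such noise is thus covered when $s_i/\sigma_i$ is bounded and $\beta\le 1+\alpha_i$. It is one reason for letting $h_i$ depend on the particle.
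\end{example}

\section{Band-pass TAMSD-based estimation}\label{s:estimation}

When many paths are pooled, even a very small systematic error matters. Two such errors, both discussed in \cite{zhang2018}, are the bias of the logarithm of the TAMSD and the correlation between lags. We remove both with a variant of wavelet regression \cite{veitch1999,moulines2007}. In this section we consider one path and drop the index $i$.

Let
\[
\varphi(y)=\exp\Big\{-\frac1{(|y|-1)(2-|y|)}\Big\}1_{\{1<|y|<2\}},\qquad \psi(t)=\frac1{2\pi}\int_\bbR\varphi(y)e^{-\mathrm ity}\,dy .
\]
The function $\psi$ is real. Since $\varphi$ is of Gevrey class 2, we have $|\psi(t)|\le Ce^{-c\sqrt{|t|}}$. Let $\widetilde\Delta(1),\dots,\widetilde\Delta(N)$ be the residuals of the increments of $X$ after a least squares fit of a polynomial of degree $\ell-1$. Given an integer $d\ge1$ and an integer base lag $\tau$, set $m=\lfloor N/(4^{d+1}\tau)\rfloor$. The band-pass TAMSD at lag $\tau'$ is
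\begin{equation}\label{e:M}
M(\tau')=\frac1m\sum_{t=1}^m\Big\{\sum_{n=1}^N\psi\Big(\frac{n-\lfloor N/2\rfloor}{\tau'}-t\Big)\widetilde\Delta(n)\Big\}^2 .
\end{equation}
We form $d$ estimators of the exponent,
\begin{equation}\label{e:alphahat}
\widehat\alpha_l=\log_2\frac{M(2\cdot4^{l-1}\tau)}{M(4^{l-1}\tau)},\qquad l=1,\dots,d .
\end{equation}

\noindent\textbf{(a) Cancellation of the logarithmic bias.} The same number $m$ of terms is used at every lag. For an exact power law, the numerator and denominator of \eqref{e:alphahat} then have the same distribution up to the factor $2^\alpha$, apart from a negligible edge effect.

\medskip
\noindent\textbf{(b) Independence across lags.} The $2d$ lags use disjoint frequency bands. Apart from the same edge effect, one path therefore provides $d$ independent estimators.

\begin{proposition}\label{p:estimators}
Fix $d$ and suppose $\Lambda\le\tau\le2N/\Lambda^3$. There are independent random variables $\alpha^\circ_1,\dots,\alpha^\circ_d$, which are functions of $\{\Delta(n)\}_{n\in\bbZ}$, with the following properties. For large $N$, uniformly over the model \eqref{e:model}--\eqref{e:class},
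\begin{itemize}
\item[$(i)$] $|\langle\alpha_l^\circ\rangle-\alpha|\le C\tau^{-\beta}$ and $\Var\alpha^\circ_l\le C\tau/N$;
\item[$(ii)$] $\bbP(|\alpha^\circ_l-\alpha|>C\tau^{-\beta}+x)\le4\exp(-cx^2N/\tau)$ for $0<x\le1$;
\item[$(iii)$] $\bbP(|\widehat\alpha_l-\alpha_l^\circ|>N^{-K})=O(N^{-K})$ for every fixed $K>0$.
\end{itemize}
\end{proposition}

\section{Testing for a rare subpopulation}\label{s:testing}

We test
\begin{equation}\label{e:hyp}
\begin{aligned}
H_0&:\quad\alpha_1=\dots=\alpha_\nu,\\
H_a(\rho)&:\quad\#\{i:|\alpha_i-\alpha|\ge\rho\}\ge k\ \text{ for every }\alpha\in\bbR .
\end{aligned}
\end{equation}
Under the alternative, any proposed common exponent is wrong by at least $\rho$ for at least $k$ particles. This holds, for example, if a minority of size $k$ differs by $2\rho$ from a homogeneous majority. Under both hypotheses, $\sigma_i$, $h_i$ and $Q_i$ are arbitrary.

Fix $\epsilon\in(0,1/2)$. We call $\rho$ \emph{detectable} if some test has size at most $\epsilon$ throughout $H_0$ and power at least $1-\epsilon$ throughout $H_a(\rho)$. Let $\rho^*$ be the infimum of the detectable values.

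\medskip
\noindent\textbf{The test.} Let $d_*$ be the least even integer with $d_*\ge a/(2\beta)$, and set
\begin{equation}\label{e:lags}
\tau_\infty=\big\lceil(N/\Lambda)^{1/(2\beta+1)}\big\rceil,\qquad
\tau_d=\big\lceil\min\{(N\nu^{1/d})^{1/(2\beta+1)},\,N/\Lambda^3\}\big\rceil .
\end{equation}
Compute one estimator \eqref{e:alphahat} per path at base lag $\tau_\infty$, and let $U_\infty$ be the range of these $\nu$ numbers. For $d=2,4,\dots,d_*$, compute $d$ estimators $\widehat\alpha_{i,1},\dots,\widehat\alpha_{i,d}$ from path $i$ at base lag $\tau_d$, and let
\begin{equation}\label{e:U}
U_d=\binom{\nu}{2}^{-1}\sum_{i<i'}\ \prod_{l=1}^d(\widehat\alpha_{i,l}-\widehat\alpha_{i',l}).
\end{equation}
The rejection region is
\begin{equation}\label{e:test}
U_\infty>K_0\tau_\infty^{-\beta}\qquad\text{or}\qquad U_d>K_0\tau_d^{-\beta d}\ \text{ for some }d\in\{2,4,\dots,d_*\}.
\end{equation}
It does not involve $k$ or $\rho$.

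\begin{proposition}\label{p:test}
There are constants $K_0$ and $C$, depending only on $\beta$, $L$, $a$ and $\epsilon$, such that for large $N$ the test \eqref{e:test} has size at most $\epsilon$, and has power at least $1-\epsilon$ throughout $H_a(\rho)$ whenever
\[
\rho\ge C\min\Big\{(\Lambda/N)^r,\ \min_{d=2,4,\dots,d_*}p^{-1/d}\tau_d^{-\beta}\Big\}.
\]
\end{proposition}

\noindent\textbf{The detection boundary.} The following calculation explains the rates. The minority contributes $p\rho^d$ to the $d$th moment of the exponents. At lag $\tau$, this signal must exceed both the bias $\tau^{-\beta d}$ and the standard error $(\tau/N)^{d/2}\nu^{-1/2}$. The best lag $\tau\le N$ leads to the condition $p\rho^dW_d\ge1$. Here and below,
\begin{equation}\label{e:W}
W_d=\min\{\nu^rN^{rd},\,N^{\beta d}\},\qquad R=\inf_{d=2,4,\dots}(pW_d)^{-1/d}.
\end{equation}
A moment can therefore improve on the single-path rate $N^{-r}$ only if $p\nu^r>1$. Our main results show that no other use of the data does better.

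\begin{theorem}\label{t:transition}
Assume \eqref{e:calibration}--\eqref{e:class}.
\begin{itemize}
\item[$(i)$] If $\gamma>r$, then $\rho^*\asymp(\log N/N)^{r}$.
\item[$(ii)$] If $\gamma<r$ and $a<4\beta$, then $\rho^*\asymp(\nu/k)^{1/2}(N\sqrt\nu)^{-r}$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{t:diagram}
Assume \eqref{e:calibration}--\eqref{e:class}. For every $a>0$ and $0<\gamma\le1$, and for large $N$,
\[
\Lambda^{-4}R\le\rho^*\le C\Lambda^{3\beta}R .
\]
Thus $\rho^*$ equals $N^{-\zeta(a,\gamma)}$ up to logarithmic factors, where
\begin{equation}\label{e:zeta}
\zeta(a,\gamma)=\sup_{d=2,4,\dots}\ \min\Big\{r+\frac{a(r-\gamma)}{d},\ \beta-\frac{a\gamma}{d}\Big\}.
\end{equation}
\end{theorem}

The test \eqref{e:test} attains the upper bounds in both theorems. The lower bounds hold even if there are no trends and $H_0$ is reduced to $\alpha_i=\alpha_0$ and $\sigma_i=1$ for all $i$, with any given $\alpha_0\in(0,2)$. In particular, both theorems remain true under the null hypothesis of \cite{zhang2018}, which equates the diffusivities as well as the exponents.

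For $\gamma<r$, the first entry of the minimum in \eqref{e:zeta} decreases in $d$ and the second increases. They cross at $d=a/(2\beta)$. Hence every even $d$ is the unique maximizer on some open set of parameters. Table \ref{tab:regimes} lists the regimes.

\begin{table}[htbp]
\centering
\begin{tabular}{llll}\toprule
parameter range & statistic & order of $\rho^*$ & accuracy\\\midrule
$\gamma>r$ & $U_\infty$ & $(\log N/N)^r$ & constants\\
$\gamma=r$ & $U_\infty$ & $N^{-r}$ & logarithms\\
$\gamma<r$, $a<4\beta$ & $U_2$ & $p^{-1/2}(N\sqrt\nu)^{-r}$ & constants\\
$\gamma<r$, $a\ge4\beta$ & $U_d$, with $|d-a/(2\beta)|<2$ & $N^{-\zeta(a,\gamma)}$ & logarithms\\\bottomrule
\end{tabular}
\caption{The smallest detectable difference between diffusion exponents.}\label{tab:regimes}
\end{table}

\begin{remark}
By Proposition \ref{p:estimators}, all $\nu$ exponents can be estimated simultaneously to within $C(\log N/N)^r$. For $\gamma>r$, detecting that a minority exists is therefore as hard, up to a constant, as identifying all of its members. In Example \ref{ex:classical} this is true only for $\gamma>1/2$.
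\end{remark}

\begin{remark}
The lower bounds in Theorems \ref{t:transition}$(i)$ and \ref{t:diagram} use populations in which all particles outside a minority of size of order $k$ share the same $\alpha$ and $\sigma$. In the first case the minority has a single exponent, as in the power study of \cite{zhang2018}. In the second it has two, one on each side of the majority. To remove the logarithms in Theorem \ref{t:transition}$(ii)$, we also let the majority exponents vary by $o(\rho)$, which \eqref{e:hyp} permits.
\end{remark}

\noindent\textbf{More or longer paths?} Now regard the contrast $\rho$ and the proportion $p$ as properties of the fluid, and ask how many paths are needed.

\begin{corollary}\label{c:paths}
Assume \eqref{e:calibration}--\eqref{e:class}. Let $b,\kappa>0$, $\rho=N^{-b}$, $a\ge\kappa$ and $\gamma=\kappa/a$, so that $p\asymp N^{-\kappa}$. The following statements hold for large $N$.
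\begin{itemize}
\item[$(i)$] If $b<r$, then $\rho$ is detectable for every $a\ge\kappa$.
\item[$(ii)$] Let $r<b<\beta$. Suppose that $\kappa/(\beta-b)$ is not an even integer, and let $d$ be the least even integer above it. Put $a_*=\{\kappa+d(b-r)\}/r$. Then $\rho$ is detectable if $a>a_*$, and is not detectable if $a<a_*$.
\item[$(iii)$] If $b\ge\beta$, then $\rho$ is not detectable for any $a$.
\end{itemize}
\end{corollary}

Let $N_1=\rho^{-(2+1/\beta)}$ be the length at which a single path resolves the contrast. In case $(i)$ the paths are longer than $N_1$, and about $1/p$ of them suffice. In case $(ii)$ they are shorter, and the required number is, up to a factor $N^{o(1)}$,
\begin{equation}\label{e:cost}
p^{-(2+1/\beta)}\Big(\frac{N_1}{N}\Big)^{d}.
\end{equation}
The power $d$ starts at 2 and increases in steps as the paths become shorter. In Example \ref{ex:classical}, where $N_1=\rho^{-2}$, the corresponding number is always $p^{-2}(N_1/N)^2$.

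\section{Conclusion}\label{s:conclusion}

We have determined the detection boundary for a rare subpopulation of independent Gaussian paths when the number of paths is a power of their length. Variation of the small-scale dynamics between particles changes the structure of the problem. It moves the transition from $\sqrt\nu$ to $\nu^{1-r}$, and it raises the power of $1/p$ in the cost of short recordings from 2 to $2+1/\beta$. For rare heterogeneity, \eqref{e:cost} strongly favors longer paths.

The results are worst-case asymptotic statements over the class \eqref{e:class}, and we have not tuned the test for finite samples. The exact logarithmic factors remain open at $\gamma=r$, and for $\gamma<r$ when $a\ge4\beta$. So does the sharp constant in Theorem \ref{t:transition}$(i)$, which would be the analog of the boundary in \cite{ingster1997,donoho2004}. It would also be useful to know which physical restrictions on the functions $h_i$ restore the square-root threshold.

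\appendix

\section{Bias, variance, size and power}\label{s:upper}

In all proofs $N$ is large, and $C,c$ are positive constants whose values may vary. In this section they may depend on $d$, but not on $\alpha_i$, $\sigma_i$, $h_i$ or $Q_i$. We use the following inequality of Laurent and Massart \cite[Lemma 1]{laurent2000}. If $Z_t$ are independent standard normal variables and $w_t\ge0$, then
\begin{equation}\label{e:LM}
\bbP\Big(\Big|\sum_tw_t(Z_t^2-1)\Big|>2\|w\|_2\sqrt x+2\|w\|_\infty x\Big)\le2e^{-x},\qquad x>0.
\end{equation}

\begin{proof}[Proof of Proposition \ref{p:estimators}]
Define $M^\circ(\tau')$ by \eqref{e:M}, with $\Delta$ in place of $\widetilde\Delta$ and the inner sum taken over all $n\in\bbZ$. Define $\alpha_l^\circ$ from $M^\circ$ by \eqref{e:alphahat}. On $[-\pi,\pi]$, the $t$th inner sum has transfer function
\[
\tau'\varphi(\tau'x)\exp\{\mathrm i(\lfloor N/2\rfloor+\tau't)x\}.
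\]
For different lags of the form $2^j\tau$, these functions have product zero. By Gaussianity, the $2d$ variables $M^\circ(\tau')$ are independent.

The $m$ inner sums at lag $\tau'$ have covariance matrix $\sigma^2(\tau')^\alpha\Gamma$, where
\[
\Gamma(t,t')=\int\varphi^2(y)|y|^{1-\alpha}\{1+h(y/\tau')\}e^{\mathrm i(t-t')y}\,dy .
\]
Let $\Gamma_\alpha$ be this matrix for $h=0$. It does not depend on $\tau'$. Uniformly in $\alpha\in(0,2)$, its operator norm is at most $C$ and its diagonal entries are at least $c$. With $b=L(2/\tau)^\beta\le1/2$, we have $(1-b)\Gamma_\alpha\le\Gamma\le(1+b)\Gamma_\alpha$ as quadratic forms. The ordered eigenvalues satisfy the same inequalities. Writing $M^\circ(\tau')$ as a weighted sum of squares of independent normal variables, we obtain
\begin{equation}\label{e:logbias}
\big|\langle\log M^\circ(\tau')\rangle-\log\sigma^2-\alpha\log\tau'-\chi_m(\alpha)\big|\le2b
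\end{equation}
for a number $\chi_m(\alpha)$ that does not depend on $\tau'$. The same bound holds for $\log\langle M^\circ(\tau')\rangle$, with $\log\Gamma_\alpha(1,1)$ in place of $\chi_m(\alpha)$. Taking differences in \eqref{e:logbias} gives the bias bound in $(i)$.

The variable $V=M^\circ(\tau')/\langle M^\circ(\tau')\rangle$ is distributed as $\sum_tw_tZ_t^2$, where $\sum_tw_t=1$ and $\|w\|_2^2\le\|w\|_\infty\le C/m$. Since $m\asymp N/\tau$, inequality \eqref{e:LM} gives $(ii)$. Once $\|w\|_\infty\le1/6$, concavity of the logarithm gives
\[
\langle e^{-sV}\rangle=\prod_t(1+2w_ts)^{-1/2}\le(1+s/3)^{-3},\qquad s\ge0.
\]
Hence $\langle V^{-2}\rangle=\int_0^\infty s\langle e^{-sV}\rangle\,ds\le C$. From $\log^2v\le(v-1)^2/v$ we get
\[
\langle\log^2V\rangle\le\langle(V-1)^4\rangle^{1/2}\langle V^{-2}\rangle^{1/2}\le C/m ,
\]
which completes the proof of $(i)$.

For $(iii)$, call a quantity negligible if it is $O(N^{-K})$ for every $K$. Let $(u_n)_{n\in\bbZ}$ be the weights of one inner sum of $M^\circ(\tau')$. They annihilate polynomials, because the transfer function vanishes near the origin. Since $\tau'm\le N/8$, the argument of $\psi$ has modulus at least $m\ge c\Lambda^3$ when $n\notin[1,N]$. Therefore $\sum_{n\notin[1,N]}(1+|n|)^{\ell}|u_n|$ is negligible, and so is $\sum_{n=1}^N(n/N)^ju_n$ for $j<\ell$. The Gram matrix of the vectors $N^{-1/2}((n/N)^j)_{1\le n\le N}$, $j<\ell$, has an invertible limit. It follows that the projection of $(u_n)_{1\le n\le N}$ onto the polynomials of degree less than $\ell$ is negligible.

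Consequently, corresponding inner sums of $M$ and $M^\circ$ differ by $\sum_nz_n\Delta(n)$, where $\sum_nz_n=0$ and $\sum_n|nz_n|$ is negligible. The variance of this difference is at most
\[
\Big(\sum_n|nz_n|\Big)^2\int_{-\pi}^\pi x^2f(x)\,dx\le C\sigma^2\Big(\sum_n|nz_n|\Big)^2 .
\]
Thus $\sigma^{-2}\langle(\sqrt M-\sqrt{M^\circ})^2\rangle$ is negligible. By \eqref{e:LM}, $M^\circ\ge c\sigma^2$ outside an event of negligible probability. Markov's inequality now gives $(iii)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:test}]
Apply Proposition \ref{p:estimators}$(ii)$ with $x=1$, part $(iii)$ with a large $K$, and a union bound. With probability tending to one, all the estimators are bounded by a constant and lie within $N^{-K}$ of their counterparts $\alpha^\circ_{i,l}$. The thresholds in \eqref{e:test} exceed a fixed negative power of $N$. We may therefore compute the statistics from the variables $\alpha^\circ_{i,l}$, at the cost of a factor 2 in the thresholds.

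At lag $\tau_\infty$ we have $\sqrt{\Lambda\tau_\infty/N}\asymp\tau_\infty^{-\beta}\asymp(\Lambda/N)^r$. Proposition \ref{p:estimators}$(ii)$ gives $\max_i|\alpha^\circ_{i,1}-\alpha_i|\le C\tau_\infty^{-\beta}$ with probability tending to one. The range of the true exponents is zero under $H_0$ and at least $\rho$ under $H_a(\rho)$. This proves the claims for $U_\infty$.

Now fix an even $d\le d_*$, and put $b=\tau_d^{-\beta}$ and $s^2=\tau_d/N$. By \eqref{e:lags},
\begin{equation}\label{e:sb}
s^2\le Cb^2\nu^{1/d}.
\end{equation}
For a pair $i<i'$, let $\delta=|\alpha_i-\alpha_{i'}|$ and let $H$ be the product in \eqref{e:U}. Its factors are independent. They have means within $Cb$ of $\alpha_i-\alpha_{i'}$ and variances at most $Cs^2$. Hence
\[
|\langle H\rangle-\delta^d|\le\tfrac12\delta^d+Cb^d,\qquad \Var H\le Cs^2(\delta+b+s)^{2d-2}.
\]
Let $\Theta^d$ be the average of $\delta^d$ over all pairs. Every exponent is at distance at least $\frac12\max\delta$ from one of the two extreme exponents, so $\max\delta^d\le C\nu\Theta^d$. The average of $\delta^{2d-2}$ is therefore at most $C\nu^{1-2/d}\Theta^{2d-2}$. Each pair shares an index with fewer than $2\nu$ pairs, so $\Var U_d$ is at most $C/\nu$ times the average of $\Var H$. Together with \eqref{e:sb}, this yields
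\[
|\langle U_d\rangle-\Theta^d|\le\tfrac12\Theta^d+Cb^d,\qquad \Var U_d\le C(b^2\Theta^{2d-2}+b^{2d}).
\]

Under $H_0$ we have $\Theta=0$, and Chebyshev's inequality bounds the size once $K_0$ is large. If $\Theta\ge K_1b$, with $K_1$ large in terms of $K_0$ and $\epsilon$, the same inequality gives $U_d\ge\Theta^d/4>2K_0b^d$ with probability at least $1-\epsilon/2$. Finally, taking $\alpha=\alpha_{i'}$ in \eqref{e:hyp} for each $i'$ shows that $\Theta^d\ge p\rho^d$ under $H_a(\rho)$.
\end{proof}

\section{Some lemmas}\label{s:lemmas}

In this section and the next there are no trends, so a path is equivalent to its $N$ increments. Fix $\alpha_0\in(0,2)$ and let $f_0(x)=|x|^{1-\alpha_0}$. Constants may depend on $\alpha_0$, $\beta$, $L$, $a$, $\gamma$ and $\epsilon$, but \emph{not} on the degree $d$.

A \emph{perturbation} is an even real function $g$ on $[-\pi,\pi]$ such that $f_0g$ is integrable. Let $T(f)$ be the $N\times N$ matrix with entries $\int e^{\mathrm i(n-n')x}f(x)\,dx$, and set
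\[
A(g)=T(f_0)^{-1/2}\,T(f_0g)\,T(f_0)^{-1/2}.
\]
After a fixed linear transformation, increments with spectral density $f_0(1+g)$ have law $\mathcal N(0,I+A(g))$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

Part $(i)$ of the first lemma rests on a standard bound for Christoffel functions (see \cite{nevai1986}), which we reprove. Part $(ii)$ moves a perturbation away from the lowest frequencies without changing the law of the path.

\begin{lemma}\label{l:toeplitz}
\begin{itemize}
\item[$(i)$] For every perturbation $g$, we have $\|A(g)\|\le\sup|g|$ and
\[
\|A(g)\|_F^2\le CN\int_{-\pi}^\pi g^2(x)\Big(\frac{|x|}{|x|+1/N}\Big)^{1-\alpha_0}dx .
\]
\item[$(ii)$] Suppose $g$ is supported in $|x|\le1/(4N)$, and let $G=N^{2-\alpha_0}\int|g|f_0$. There is a perturbation $\widetilde g$ with
\[
A(\widetilde g)=A(g),\qquad|\widetilde g(x)|\le\frac{CG}{N|x|}\,1_{\{|x|>1/(4N)\}} .
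\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $E$ be the span of $e^{\mathrm inx}$, $1\le n\le N$, in $L^2(f_0\,dx)$. The matrix $A(g)$ represents the compression to $E$ of multiplication by $g$, in an orthonormal basis $\phi_1,\dots,\phi_N$. This gives the first bound. By Bessel's inequality, it also gives $\|A(g)\|_F^2\le\int g^2f_0\sum_n|\phi_n|^2$.

The sum $\sum_n|\phi_n(x)|^2$ is the maximum of $|\phi(x)|^2$ over unit vectors $\phi\in E$. Such a $\phi$ is reproduced by convolution with the Dirichlet kernel $\mathcal D_N$, which satisfies $|\mathcal D_N(y)|\le CN/(1+N|y|)$ on $[-\pi,\pi]$. By the Cauchy--Schwarz inequality,
\[
\sum_n|\phi_n(x)|^2\le\int_{-\pi}^\pi|\mathcal D_N(x-y)|^2|y|^{\alpha_0-1}dy\le CN(|x|+1/N)^{\alpha_0-1}.
\]
The last step follows by scaling from $\int_\bbR(1+|u-v|)^{-2}|v|^{\alpha_0-1}dv\le C(1+|u|)^{\alpha_0-1}$, which holds because $|\alpha_0-1|<1$. This proves $(i)$.

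For $(ii)$, let $\mathcal V$ be the de la Vall\'ee Poussin kernel. It is even, and $\int\mathcal V(x)e^{\mathrm inx}dx$ equals 1 for $|n|\le N$ and 0 for $|n|\ge2N$. It also satisfies $|\mathcal V(x)|\le CN(1+N|x|)^{-2}$ on $[-\pi,\pi]$. Set
\[
\Psi(x)=\mathcal V(x)\cdot2\cdot1_{\{\cos(3Nx)<0\}} .
\]
The factor multiplying $\mathcal V$ has mean one, and its Fourier series contains only multiples of $3N$. Hence $\int\Psi(x)e^{\mathrm inx}dx=1$ for $|n|\le N$. Moreover, $\Psi$ vanishes on $|x|\le1/(2N)$.

Define $\widetilde g=\{(f_0g)*\Psi\}/f_0$, with convolution on the circle. Then $T(f_0\widetilde g)=T(f_0g)$, and $\widetilde g$ vanishes on $|x|\le1/(4N)$. Elsewhere, $|\widetilde g(x)|\le CG(N|x|)^{\alpha_0-3}\le CG/(N|x|)$.
\end{proof}

If $\|A(g)\|<1$, let $\cL_g$ be the density of $\mathcal N(0,I+A(g))$ with respect to $\mathcal N(0,I)$. From now on, $\|\cdot\|_2$ is the norm of $L^2=L^2(\mathcal N(0,I))$.

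\begin{lemma}\label{l:chaos}
For each $d\ge1$ there is a symmetric $d$-linear map $P_d(g_1,\dots,g_d)$ with values in $L^2$, depending only on $A(g_1),\dots,A(g_d)$, such that $P_d(g):=P_d(g,\dots,g)$ satisfies
\begin{equation}\label{e:Pd}
\|P_d(g)\|_2\le\big(4\|A(g)\|+2\|A(g)\|_F/\sqrt d\big)^d .
\end{equation}
If $\|A(g)\|<1$, then $\cL_g=1+\sum_{d\ge1}P_d(g)$ in $L^2$.
\end{lemma}

\begin{proof}
Write $A=A(g)$, and first let $\|A\|<1$. For $Z\sim\mathcal N(0,I)$, Gaussian integration gives
\[
\|\cL_g\|_2^2=\det(I-A^2)^{-1/2},\qquad\big\langle\cL_g(Z)\,e^{s^TZ-|s|^2/2}\big\rangle=e^{s^TAs/2}.
\]
The second expression is the generating function of the Hermite coefficients of $\cL_g$. The coefficients of odd order vanish, and those of order $2d$ are homogeneous polynomials of degree $d$ in $A$. Let $P_d(g)$ be the Hermite component of order $2d$. It extends as a polynomial to all symmetric $A$, and determines the multilinear map.

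For $A\ne0$, put $1/t=2\|A\|+\|A\|_F/\sqrt d$. By orthogonality,
\[
t^{2d}\|P_d(g)\|_2^2\le\det(I-t^2A^2)^{-1/2}\le\exp(t^2\|A\|_F^2)\le e^d ,
\]
which implies \eqref{e:Pd}.
\end{proof}

We measure a perturbation in two ways: against the bias allowed under $H_0$, and against the sampling noise of one path. Let
\[
\lambda_0=(\Lambda/N)^{1/(2\beta+1)},\qquad\omega(x)=L_0\min\{|x|^\beta,\lambda_0^{\beta+1}/|x|\},
\]
\[
\nb{g}=\sup_{x\neq 0}\frac{|g(x)|}{\omega(x)},\qquad\nn{g}=\|A(g)\|+\frac{\|A(g)\|_F}{\sqrt\Lambda},\qquad\cH=\{h:\nb{h}\le1\}.
\]
Since $N\lambda_0^{2\beta+1}=\Lambda$, Lemma \ref{l:toeplitz}$(i)$ gives $\nn h\le CL_0$ on $\cH$. We fix $L_0\le\min\{L,1\}$ so small that $\nn h\le1/8$ on $\cH$. For every $h\in\cH$, the density $f_0(1+h)$ satisfies \eqref{e:class} with $(\sigma,\alpha)=(1,\alpha_0)$.

Let $D=\lceil(a+2)\Lambda\rceil$. By \eqref{e:Pd},
\begin{equation}\label{e:tail}
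\sqrt\nu\sum_{d>D}\|P_d(g)\|_2\le\sqrt\nu\,2^{-D}\le1/N\qquad\text{whenever }\nn g\le1/8 .
\end{equation}
For $F\in L^2$, define
\begin{equation}\label{e:star}
\|F\|_*=\inf_\mu\Big\{|\mu|+\sqrt\nu\,\Big\|F-\int(\cL_h-1)\,\mu(dh)\Big\|_2\Big\}.
\end{equation}
The infimum is over finitely supported signed measures $\mu$ on $\cH$, and $|\mu|$ is the total variation. This is a seminorm, and $\|F\|_*\le\sqrt\nu\|F\|_2$. It is small when a small fraction of homogeneous particles can imitate $F$, up to an error that $\nu$ paths cannot resolve. The next lemma makes this precise.

\begin{lemma}\label{l:priors}
There are constants $B,\eta>0$, depending only on $\epsilon$, with the following property. Let $\pi_0,\pi_1$ be finitely supported probability measures on densities $f_0(1+g)$ that satisfy \eqref{e:class} and $\|A(g)\|<1$. Suppose that
\begin{itemize}
\item[$(i)$] both measures give mass at least $1/2$ to $f_0$;
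\item[$(ii)$] under $\pi_0$, every density has $(\sigma,\alpha)=(1,\alpha_0)$;
\item[$(iii)$] under $\pi_1$, two exponents at distance $2\rho$ each have probability at least $Bp$;
\item[$(iv)$] $F=\int\cL_g\,d(\pi_1-\pi_0)$ satisfies $\|F\|_*<\eta$.
\end{itemize}
Then $\rho$ is not detectable, and hence $\rho^*\ge\rho$.
\end{lemma}

\begin{proof}
Take $\eta\le1/4$. Choose $\mu=\mu^+-\mu^-$ for which the expression in \eqref{e:star} is less than $\eta$, and identify $h\in\cH$ with $f_0(1+h)$. Then
\[
\pi_0'=\pi_0+\mu^+-|\mu^+|\delta_{f_0},\qquad\pi_1'=\pi_1+\mu^--|\mu^-|\delta_{f_0}
\]
are probability measures, and they still satisfy $(ii)$ and $(iii)$.

Let $m_j=\int\cL_g\,d\pi_j'$. We have $m_0\ge1/4$ and $m_1-m_0=F-\int(\cL_h-1)\,d\mu$. The chi-square divergence of $m_1$ from $m_0$ is thus at most $4\eta^2/\nu$. Draw $\nu$ spectral densities independently from $\pi_j'$. The two resulting laws of the data are at total variation distance at most $\frac12(e^{4\eta^2}-1)^{1/2}\le2\eta$.

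A population drawn from $\pi_0'$ satisfies $H_0$. A population drawn from $\pi_1'$ satisfies $H_a(\rho)$ if each of the two exponents in $(iii)$ occurs at least $k$ times. By Chebyshev's inequality, this fails with probability at most $2B/(B-1)^2$. The two maximal error probabilities of any test therefore add up to at least $1-2\eta-2B/(B-1)^2$. This exceeds $2\epsilon$ for small $\eta$ and large $B$.
\end{proof}

We turn to the main estimate. Let $\lambda_j=2^{-j}\lambda_0$, and let $J$ be the least integer with $\lambda_J\le1/(4N)$. Then $J\le C\Lambda$ and $\lambda_J\asymp1/N$. For $0\le j<J$, define the band
\[
I_j=\{x:\max(\lambda_{j+1},1/(4N))<|x|\le\lambda_j\}.
\]
For a perturbation $g$ supported in $|x|\le\lambda_0$, put
\[
G_j(g)=\sup_{I_j}|g|\quad(j<J),\qquad G_J(g)=N^{2-\alpha_0}\int_{|x|\le1/(4N)}|g|f_0 ,
\]
\begin{equation}\label{e:theta}
|g|_\theta=\sum_{j=0}^JG_j(g)\,\lambda_j^{-\beta(1-\theta)}\Big(1+\sqrt{N\lambda_j/\Lambda}\Big)^{\theta},\qquad0\le\theta\le1 .
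\end{equation}

\begin{lemma}\label{l:key}
Let $g,g^{(1)},\dots,g^{(d)}$ be perturbations supported in $|x|\le\lambda_0$, where $1\le d\le D$. Then $\nn g\le C|g|_1$, and for every $\theta\in[0,1]$,
\begin{equation}\label{e:key}
\|P_d(g^{(1)},\dots,g^{(d)})\|_*\le\nu^{\theta/2}\Big(\frac{CD}{d}\Big)^d\prod_{l=1}^d|g^{(l)}|_\theta .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: imitation by homogeneous particles.} Let $q$ be a real polynomial of degree at most $D$ with $|q|\le1$ on $[-1,1]$. Bernstein's bound on the growth of a polynomial off an interval gives
\[
|q(z)|\le\big(|z|+\sqrt{1+|z|^2}\big)^D\le e^{D|z|},\qquad z\in\mathbb C .
\]
By Cauchy's estimate on the circle $|z|=d/D$, the coefficient of $z^d$ in $q$ has modulus at most $(eD/d)^d$. By finite-dimensional duality and Carath\'eodory's theorem, there is a finitely supported signed measure $\mu_d$ on $[-1,1]$ with
\[
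|\mu_d|\le(eD/d)^d,\qquad\int t^n\,\mu_d(dt)=1_{\{n=d\}}\quad(0\le n\le D).
\]
If $h\in\cH$, then $th\in\cH$ for $|t|\le1$, and
\[
\int(\cL_{th}-1)\,\mu_d(dt)=P_d(h)+\sum_{n>D}P_n(h)\int t^n\,\mu_d(dt).
\]
By \eqref{e:tail} and \eqref{e:star}, $\|P_d(h)\|_*\le2|\mu_d|$. By homogeneity, for every $h$ with $\nb h<\infty$,
\begin{equation}\label{e:biasbound}
\|P_d(h)\|_*\le2(eD/d)^d\,\nb h^d .
\end{equation}

\emph{Step 2: loss in the noise.} Since $d\le D$ and $\Lambda\le D$, inequality \eqref{e:Pd} gives
\begin{equation}\label{e:noisebound}
\|P_d(h)\|_*\le\sqrt\nu\,(4D/d)^d\,\nn h^d .
\end{equation}

\emph{Step 3: combining the two bounds.} The polarization identity reads
\[
P_d(h_1,\dots,h_d)=\frac1{2^dd!}\sum_{\varepsilon\in\{\pm1\}^d}\varepsilon_1\cdots\varepsilon_d\,P_d\Big(\sum_l\varepsilon_lh_l\Big).
\]
Applied to normalized arguments, it extends each of \eqref{e:biasbound} and \eqref{e:noisebound} to the multilinear map, at the cost of a factor $d^d/d!\le e^d$. The smaller of the two resulting bounds is at most their weighted geometric mean. Hence
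\begin{equation}\label{e:interp}
\|P_d(h_1,\dots,h_d)\|_*\le\nu^{\theta/2}\Big(\frac{CD}d\Big)^d\prod_{l=1}^d\nb{h_l}^{1-\theta}\nn{h_l}^\theta .
\end{equation}

\emph{Step 4: decomposition into bands.} Let $g_j=g1_{I_j}$ for $j<J$. Let $g_J$ be obtained from $g1_{\{|x|\le1/(4N)\}}$ by Lemma \ref{l:toeplitz}$(ii)$. Then $A(g)=\sum_{j\le J}A(g_j)$, and
\begin{equation}\label{e:bands}
\nb{g_j}\le CG_j(g)\lambda_j^{-\beta},\qquad\nn{g_j}\le CG_j(g)\Big(1+\sqrt{N\lambda_j/\Lambda}\Big).
\end{equation}
For $j<J$, these bounds follow from the definition of $\omega$ and Lemma \ref{l:toeplitz}$(i)$. For $j=J$, the first follows from $1/\{N|x|\omega(x)\}\le CN^\beta$ on $|x|>1/(4N)$. The second follows from $\sup|g_J|\le CG_J(g)$ and $N\int g_J^2\le CG_J(g)^2$.

Summing the second bound in \eqref{e:bands} gives $\nn g\le C|g|_1$. Finally, expand
\[
P_d(g^{(1)},\dots,g^{(d)})=\sum_{j_1,\dots,j_d=0}^JP_d\big(g^{(1)}_{j_1},\dots,g^{(d)}_{j_d}\big),
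\]
and apply \eqref{e:interp} and \eqref{e:bands} to each term. The sum factorizes and yields \eqref{e:key}.
\end{proof}

The critical value in \eqref{e:theta} is $\theta=2r$. Since $\beta(1-2r)=r$, the powers of $\lambda_j$ cancel at this value, and the factor $\nu^{\theta/2}$ in \eqref{e:key} becomes $\nu^r$. To be precise, let $[g]=\max_jG_j(g)$. Then
\[
|g|_0\le C[g]N^\beta,\qquad|g|_{2r}\le C[g]\Lambda N^r,\qquad|g|_1\le C[g]N^r .
\]
For the last bound we used $\sqrt{N\lambda_0/\Lambda}=\lambda_0^{-\beta}\le N^r$. Lemma \ref{l:key} with $\theta=0$ and $\theta=2r$ now gives, for $d\le D$,
\begin{equation}\label{e:Wbound}
\|P_d(g^{(1)},\dots,g^{(d)})\|_*\le(C\Lambda^2)^d\,W_d\prod_{l=1}^d[g^{(l)}],\qquad\nn g\le C[g]N^r .
\end{equation}

The last lemma concerns an equal mixture of the spectral densities $f_0e^{w}$ and $f_0e^{-w}$. Write
\[
S(w)=\tfrac12\big(\cL_{e^w-1}+\cL_{e^{-w}-1}\big)-1 .
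\]

\begin{lemma}\label{l:sym}
Let $w$ be even, with $|w(x)|\le t\log(1/|x|)\,1_{\{|x|\le\lambda_0\}}$ for some $t\le N^{-r}\Lambda^{-4}$. Then $\nn{e^{\pm w}-1}\le1/8$. Moreover, with $s=C\Lambda^3t$,
\[
\|P_2(w)\|_*\le s^2W_2,\qquad\|S(w)-P_2(w)\|_*\le s^2W_1+\sum_{d=4,6,\dots}s^dW_d+\frac1N .
\]
\end{lemma}

\begin{proof}
For $n=1,2,3$ we have $[\,|w|^ne^{|w|}\,]\le C(t\Lambda)^n$. This is immediate on the bands $I_j$. For $G_J$, the substitution $y=Nx$ gives the bound
\[
\int_{|y|\le1/4}t^n\log^n(N/|y|)\,(N/|y|)^t\,|y|^{1-\alpha_0}dy\le C(t\Lambda)^n .
\]
Write $e^{\pm w}-1=\pm u+v$, where $u=\sinh w$ and $v=\cosh w-1$. Then
\[
[w]+[u]\le Ct\Lambda,\qquad[v]\le C(t\Lambda)^2,\qquad[u-w]\le C(t\Lambda)^3 .
\]
The bounds on $\nn{e^{\pm w}-1}$ and $\|P_2(w)\|_*$ follow from \eqref{e:Wbound}.

Expand $S(w)$ by Lemma \ref{l:chaos}. By \eqref{e:tail}, the degrees above $D$ contribute at most $1/N$. In degree $d\le D$, multilinearity produces at most $2^d$ terms, and only those with an even number of arguments $u$ survive. We bound them by \eqref{e:Wbound}, using that $W_d$ increases with $d$.
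\begin{itemize}
\item Degree 1 contributes $P_1(v)$, whose seminorm is at most $(C\Lambda^3t)^2W_1$.
\item Degree 2 contributes $P_2(w)+P_2(u-w,u+w)+P_2(v)$. The last two terms have seminorm at most $(C\Lambda^3t)^4W_4$.
\item An even degree $d\ge4$ contributes at most $(C\Lambda^3t)^dW_d$.
\item In an odd degree $d\ge3$, every surviving term has an argument $v$. The contribution is at most $(C\Lambda^3t)^{d+1}W_{d+1}$.
\end{itemize}
Adding these bounds and enlarging $C$ proves the lemma.
\end{proof}

\section{The detection boundary}\label{s:lower}

We now apply Lemma \ref{l:priors} three times. Below, $c_0\in(0,1]$ is a small constant on which the constants $C$ do not depend. To check membership in the class \eqref{e:class}, we use
\begin{equation}\label{e:logpower}
\log_+(|x|/\lambda)\le\beta^{-1}(|x|/\lambda)^\beta,\qquad\lambda>0.
\end{equation}
We also use that $|h|\le L|x|^\beta$ whenever $|\log(1+h)|$ is at most a small enough multiple of $|x|^\beta$. All exponents in the constructions tend to $\alpha_0$, so they lie in $(0,2)$.

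\begin{proof}[Proof of Theorem \ref{t:transition}$(i)$]
The upper bound is contained in Proposition \ref{p:test}. For the lower bound, let
\[
\rho=c_0\lambda_0^\beta=c_0(\Lambda/N)^r,\qquad g(x)=\exp\{2\rho\log_+(\lambda_0/|x|)\}-1 .
\]
Then
\[
f_0(1+g)=\lambda_0^{2\rho}\,|x|^{1-\alpha_0-2\rho}\exp\{2\rho\log_+(|x|/\lambda_0)\}.
\]
By \eqref{e:logpower}, this density satisfies \eqref{e:class} with exponent $\alpha_0+2\rho$ if $c_0$ is small. Let $\pi_0=\delta_{f_0}$. Let $\pi_1$ give mass $Bp$ to $f_0(1+g)$ and the rest to $f_0$. Then $F=Bp(\cL_g-1)$.

Since $\rho\Lambda\to0$, we have $G_j(g)\le C\rho(j+1)$ for all $j\le J$. For $j=J$ this follows from the substitution $y=Nx$, as in Lemma \ref{l:sym}. Recall that $N\lambda_0/\Lambda=\lambda_0^{-2\beta}$. For any fixed $\theta\in(2r,1]$, we obtain
\[
|g|_\theta\le C\rho\Big\{\Lambda^2N^{\beta(1-\theta)}+\lambda_0^{-\beta}\sum_{j\ge0}(j+1)2^{-j(\beta+1/2)(\theta-2r)}\Big\}\le Cc_0 ,
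\]
because $\beta(1-\theta)<r$. Taking $\theta=1$ shows that $\nn g\le1/8$ for small $c_0$.

Since $\gamma>r$, we can fix $\theta$ with $2r<\theta<\min\{1,2\gamma\}$. By Lemma \ref{l:key}, \eqref{e:tail} and the inequality $d^d\ge d!$,
\[
\|\cL_g-1\|_*\le\nu^{\theta/2}\sum_{d=1}^D\Big(\frac{Cc_0D}{d}\Big)^d+\frac1N\le\nu^{\theta/2}N^{Cc_0}+\frac1N .
\]
Hence $\|F\|_*\le CN^{-a(\gamma-\theta/2)+Cc_0}$, which tends to zero for small $c_0$. Lemma \ref{l:priors} gives $\rho^*\ge\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:transition}$(ii)$]
Let $\lambda=(N\sqrt\nu)^{-1/(2\beta+1)}$. Then $\lambda<\lambda_0$, and $N\lambda$ grows as a positive power of $N$ because $a<4\beta$. Thus $\tau_2\asymp1/\lambda$, and Proposition \ref{p:test} gives the upper bound $Cp^{-1/2}\lambda^\beta$.

For the lower bound, put
\[
q=2Bp,\qquad\rho=c_0\lambda^\beta/\sqrt q,\qquad v(x)=c_0\lambda^\beta\log(\lambda/|x|)\,1_{\{|x|\le\lambda_0\}} .
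\]
Let $v_+$ and $v_-$ be the positive and negative parts of $v$. Since $\lambda^{2\beta}=N^{-2r}\nu^{-r}$,
\begin{equation}\label{e:slack}
(\rho N^r)^2\le C\nu^{\gamma-r},
\end{equation}
which is a negative power of $N$. We choose the priors as follows.
\begin{itemize}
\item $\pi_1$ gives mass $q/2$ to each of $f_0e^{\pm v/\sqrt q}$, mass $1/8$ to each of $f_0e^{\pm2|v|}$, and the rest to $f_0$.
\item $\pi_0$ gives mass $1/8$ to each of $f_0e^{\pm\sqrt8\,v_-}$, and the rest to $f_0$.
\end{itemize}

Each of these densities is an exact power law on $|x|\le\lambda$. The first pair has exponents $\alpha_0\pm\rho$. Its correction $h$ vanishes on $|x|\le\lambda_0$ and is at most $C\rho\Lambda$ in modulus elsewhere. By \eqref{e:slack}, $\rho\Lambda=o(\lambda_0^\beta)$, so \eqref{e:class} holds. The second pair has exponents $\alpha_0\pm2c_0\lambda^\beta$, and the third has $(\sigma,\alpha)=(1,\alpha_0)$. For these two pairs, $|\log(1+h)|\le4c_0\lambda^\beta\log_+(|x|/\lambda)$. By \eqref{e:logpower}, they satisfy \eqref{e:class} for small $c_0$.

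The function $F$ of Lemma \ref{l:priors} is
\[
F=qS(v/\sqrt q)+\tfrac14S(2|v|)-\tfrac14S(\sqrt8\,v_-).
\]
Each term has the form $\pm q'S(w)$ with $q'\in\{q,1/4\}$. On $|x|\le\lambda_0$ we have $|\log(\lambda/|x|)|\le C\log(1/|x|)$. Hence Lemma \ref{l:sym} applies to $w$ with $t=C\lambda^\beta/\sqrt{q'}$, which satisfies
\[
q'\nu^r(tN^r)^2\le C,\qquad(tN^r)^2\le C\nu^{\gamma-r}.
\]
Using $W_d\le\nu^rN^{rd}$, we obtain
\[
q'\|S(w)-P_2(w)\|_*\le C\big(\Lambda^6N^{-r}+\Lambda^{12}\nu^{\gamma-r}+N^{-1}\big)\longrightarrow0 .
\]

Since $v=v_+-v_-$ and $|v|=v_++v_-$, the parallelogram identity shows that the quadratic terms add up to
\[
P_2(v)+P_2(|v|)-2P_2(v_-)=2P_2(v_+).
\]
The function $v_+$ is supported in $|x|\le\lambda$, and $N\lambda\ge1$. Lemma \ref{l:toeplitz}$(i)$ therefore gives
\[
\|A(v_+)\|_F^2\le Cc_0^2N\lambda^{2\beta+1}=Cc_0^2/\sqrt\nu .
\]
By \eqref{e:Pd}, $\|P_2(v_+)\|_*\le C\sqrt\nu\,\|A(v_+)\|_F^2\le Cc_0^2$. Thus $\|F\|_*\le Cc_0^2+o(1)$, which is less than $\eta$ for small $c_0$. Lemma \ref{l:priors} gives $\rho^*\ge\rho$.
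\end{proof}

\begin{proof}[Proof of Theorem \ref{t:diagram}]
By \eqref{e:lags}, $p^{-1/d}\tau_d^{-\beta}\le\Lambda^{3\beta}(pW_d)^{-1/d}$. For every $d$ we have
\[
(pW_d)^{-1/d}\ge N^{-r}(p\nu^r)^{-1/d},
\]
and the right side is monotone in $d$, with limit $N^{-r}$. At $d=d_*$ the two sides are of the same order, because $ar\le2\beta rd_*=(\beta-r)d_*$. Hence
\[
R\ge c\min\Big\{N^{-r},\ \min_{d=2,4,\dots,d_*}(pW_d)^{-1/d}\Big\},
\]
and the upper bound follows from Proposition \ref{p:test}.

For the lower bound, let $\rho=\Lambda^{-4}R$ and $w(x)=\rho\log_+(\lambda_0/|x|)$. Letting $d\to\infty$ in \eqref{e:W} shows that $R\le N^{-r}$. Thus Lemma \ref{l:sym} applies with $t=\rho$. By \eqref{e:logpower}, the densities $f_0e^{\pm w}$ satisfy \eqref{e:class} with exponents $\alpha_0\pm\rho$. Let $\pi_1$ give mass $Bp$ to each of them and the rest to $f_0$, and let $\pi_0=\delta_{f_0}$. Then $F=2BpS(w)$. We have $W_1\le W_2$, and $pW_d\le R^{-d}$ for all even $d$. Therefore
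\[
\|F\|_*\le4B\sum_{d=2,4,\dots}\Big(\frac{C\Lambda^3\rho}{R}\Big)^d+\frac{2B}N=4B\sum_{d=2,4,\dots}\Big(\frac C\Lambda\Big)^d+\frac{2B}N\longrightarrow0 ,
\]
and Lemma \ref{l:priors} gives $\rho^*\ge\rho$. Finally, $\nu\asymp N^a$ and $p\asymp N^{-a\gamma}$ imply $R\asymp N^{-\zeta(a,\gamma)}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:paths}]
By Theorem \ref{t:diagram}, $N^{-b}$ is detectable for large $N$ if $b<\zeta$, and is not detectable if $b>\zeta$. The term of index $d'$ in \eqref{e:zeta} is
\[
\min\{r+(ar-\kappa)/d',\ \beta-\kappa/d'\}.
\]
These terms are less than $\beta$ and tend to $r$. Hence $r\le\zeta<\beta$, which gives $(i)$ and $(iii)$.

In case $(ii)$, the second entry is less than $b$ for even $d'<d$ and greater than $b$ for $d'\ge d$. If $a>a_*$, the first entry exceeds $b$ at $d'=d$, so $\zeta>b$. If $a<a_*$, then for all $d'\ge d$ the first entry is at most $\max\{r,\,r+(ar-\kappa)/d\}<b$, so $\zeta<b$.
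\end{proof}

\begin{thebibliography}{99}

\bibitem{baraud2002}
Y.~Baraud.
Non-asymptotic minimax rates of testing in signal detection.
\emph{Bernoulli}, 8:577--606, 2002.

\bibitem{cai2011}
T.~T. Cai and M.~G. Low.
Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional.
\emph{Annals of Statistics}, 39:1012--1041, 2011.

\bibitem{collier2017}
O.~Collier, L.~Comminges, and A.~B. Tsybakov.
Minimax estimation of linear and quadratic functionals on sparsity classes.
\emph{Annals of Statistics}, 45:923--958, 2017.

\bibitem{dawson2003}
M.~Dawson, D.~Wirtz, and J.~Hanes.
Enhanced viscoelasticity of human cystic fibrotic sputum correlates with increasing microheterogeneity in particle transport.
\emph{Journal of Biological Chemistry}, 278:50393--50401, 2003.

\bibitem{didier2017}
G.~Didier and K.~Zhang.
The asymptotic distribution of the pathwise mean squared displacement in single particle tracking experiments.
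\emph{Journal of Time Series Analysis}, 38:395--416, 2017.

\bibitem{donoho2004}
D.~Donoho and J.~Jin.
Higher criticism for detecting sparse heterogeneous mixtures.
\emph{Annals of Statistics}, 32:962--994, 2004.

\bibitem{gayraud2012}
G.~Gayraud and Yu.~Ingster.
Detection of sparse additive functions.
\emph{Electronic Journal of Statistics}, 6:1409--1448, 2012.

\bibitem{giraitis1997}
L.~Giraitis, P.~M. Robinson, and A.~Samarov.
Rate optimal semiparametric estimation of the memory parameter of the Gaussian time series with long-range dependence.
\emph{Journal of Time Series Analysis}, 18:49--60, 1997.

\bibitem{ingster1997}
Yu.~I. Ingster.
Some problems of hypothesis testing leading to infinitely divisible distributions.
\emph{Mathematical Methods of Statistics}, 6:47--69, 1997.

\bibitem{ingster2003}
Yu.~Ingster and O.~Lepski.
Multichannel nonparametric signal detection.
\emph{Mathematical Methods of Statistics}, 12:247--275, 2003.

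\bibitem{kania2025}
L.~Kania, T.~Manole, L.~Wasserman, and S.~Balakrishnan.
Testing imprecise hypotheses.
arXiv:2510.20717, 2025.

\bibitem{kepten2013}
E.~Kepten, I.~Bronshtein, and Y.~Garini.
Improved estimation of anomalous diffusion exponents in single-particle tracking experiments.
\emph{Physical Review E}, 87:052713, 2013.

\bibitem{laurent2000}
B.~Laurent and P.~Massart.
Adaptive estimation of a quadratic functional by model selection.
\emph{Annals of Statistics}, 28:1302--1338, 2000.

\bibitem{lavancier2010}
F.~Lavancier, A.~Philippe, and D.~Surgailis.
A two-sample test for comparison of long memory parameters.
\emph{Journal of Multivariate Analysis}, 101:2118--2136, 2010.

\bibitem{lepski1999}
O.~Lepski, A.~Nemirovski, and V.~Spokoiny.
On estimation of the $L_r$ norm of a regression function.
\emph{Probability Theory and Related Fields}, 113:221--253, 1999.

\bibitem{moulines2007}
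E.~Moulines, F.~Roueff, and M.~S. Taqqu.
On the spectral density of the wavelet coefficients of long-memory time series with application to the log-regression estimation of the memory parameter.
\emph{Journal of Time Series Analysis}, 28:155--187, 2007.

\bibitem{nevai1986}
P.~Nevai.
G\'eza Freud, orthogonal polynomials and Christoffel functions. A case study.
\emph{Journal of Approximation Theory}, 48:3--167, 1986.

\bibitem{robins2008}
J.~Robins, L.~Li, E.~Tchetgen, and A.~van der Vaart.
Higher order influence functions and minimax estimation of nonlinear functionals.
In \emph{Probability and Statistics: Essays in Honor of David A. Freedman}, pages 335--421. Institute of Mathematical Statistics, 2008.

\bibitem{smolyak1963}
S.~A. Smolyak.
Quadrature and interpolation formulas for tensor products of certain classes of functions.
\emph{Soviet Mathematics Doklady}, 4:240--243, 1963.

\bibitem{valentine2001}
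M.~Valentine, P.~Kaplan, D.~Thota, J.~Crocker, T.~Gisler, R.~Prud'homme, M.~Beck, and D.~A. Weitz.
Investigating the microenvironments of inhomogeneous soft materials with multiple particle tracking.
\emph{Physical Review E}, 64:061506, 2001.

\bibitem{veitch1999}
D.~Veitch and P.~Abry.
A wavelet-based joint estimator of the parameters of long-range dependence.
\emph{IEEE Transactions on Information Theory}, 45:878--897, 1999.

\bibitem{zhang2018}
K.~Zhang, K.~P.~R. Crizer, M.~H. Schoenfisch, D.~B. Hill, and G.~Didier.
Fluid heterogeneity detection based on the asymptotic distribution of the time-averaged mean squared displacement in single particle tracking experiments.
arXiv:1805.06295, 2018.

\end{thebibliography}

\end{document}
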